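# A deconvolved confidence interval for the area under the curve and its exact dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider confidence intervals for the area under the curve (AUC) of the true score in a logistic regression model with $p$ covariates, when the training and test sets have sizes of order $n$. The usual intervals are valid for fixed $p$, but their coverage probability can tend to zero once $p/\sqrt n\to\infty$. We construct a corrected U-statistic that behaves asymptotically as if the regression coefficients were known, provided that $p=o(n^{1-1/(2s+2)}\log n)$. Here $s$ is the Sobolev smoothness of the density of the true score. The design is unknown and sub-Gaussian, and no sparsity is assumed. For every $s\ge1$ the condition on $p$ is also necessary, including the logarithm, and for $p\le n^{1-\epsilon}$ the minimax rate is $n^{-1/2}+(p/(n\log n))^{s+1}$.

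**Keywords** Area under the curve (AUC), bias reduction, confidence interval, high-dimensional logistic regression, minimax rate, U-statistics

**2010 MSC** 62J12, 62G20, 62C20

## 1 Introduction

A risk score fitted to clinical data is usually judged by its AUC on a test set. One may be interested in the AUC of the fitted score itself. One may also be interested in the AUC $A$ of the score with the true coefficients, which measures how well the covariates can separate cases from controls. This paper is about $A$.

Kampf, Vogel, Dykun, Rassaf & Mahabadi [9, Theorem 1] proved that the test-set AUC of a fitted logistic regression model, centered at $A$ and studentized, is asymptotically standard normal. In their theorem the number $p$ of covariates is fixed and the design is absolutely continuous. Their simulations with 1000 observations show coverage probabilities above 0.93 for $p=10$, but below 0.7 for $p=100$. They ask for new intervals and suggest bias reduction as one route.

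Williamson, Gilbert, Simon & Carone [16] obtain such a central limit theorem for general learners, under a margin condition and an estimation error of order $o(n^{-1/4})$. Escanciano & Terschuur [8] give a related result for a cross-fitted AUC. All three papers use that the estimation error has no first-order effect on the AUC. Without sparsity its second-order effect is of order $p/n$, so this argument ends at $p\asymp\sqrt n$.

Larger dimensions have been reached in neighboring problems. Park & Lee [14] treat the realized performance of the fitted model. For Gaussian designs, $A$ is determined by the mean and variance of the score, whose $\sqrt n$-consistent estimation for $p$ proportional to $n$ is studied by Chen, Liu & Mukherjee [3]. For a known smooth function of the parameter, Lin et al. [12] reach $p\approx n^{2/3}$ with the jackknife, and Koltchinskii & Li [10] obtain the rate $n^{-1/2}+(p/n)^{t/2}$ for functions of class $C^t$. The AUC, however, averages a discontinuous kernel over an unknown design distribution.

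We determine how large $p$ may be in this situation. The only smoothness we assume is that the one-dimensional density of the true score lies in the Sobolev space $H^s$. We show that a corrected statistic satisfies the central limit theorem of [9], with the same asymptotic variance and uniformly over the model, whenever $p=o(p_n^*)$, where

$$p_n^*:=n^{1-1/(2s+2)}\log n .$$

For $s\ge 1$ we show that no estimator does so otherwise. One derivative thus moves the limit from $\sqrt n$ to exactly $n^{3/4}\log n$, and enough derivatives allow every power of $n$ below one.

Several ideas are taken from earlier work. Unbiased estimation of a Taylor polynomial is used by Nemirovski [13] and, with independent subsamples, in [10]. Gaining a logarithm through approximations of growing degree goes back to Lepski, Nemirovski & Spokoiny [11]; see also Cai & Low [2]. Frequency cut-offs are used by Zhou & Li [17] in Gaussian shift models, and Dattner [5] deconvolves the AUC under measurement errors. In our problem the errors of the scores have an unknown law and are dependent, because they all come from one training set. Our lower bound uses designs that are Gaussian except in a hidden direction, as in the computational lower bounds of Diakonikolas, Kane & Stewart [7] and Bruna et al. [1].

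Section 2 fixes the notation. Section 3 contains the estimator and its central limit theorem, and Section 4 the lower bounds. Limitations are discussed in Section 5. All proofs are in the Appendix.

## 2 Preliminaries

Let $\Lambda(t)=1/(1+e^{-t})$, and let $(X,I)\in\mathbb R^p\times\{0,1\}$ satisfy

$$\mathbb P(I=1\mid X)=\Lambda(T),\qquad T=\beta_0^\top X .$$

We observe independent copies of $(X,I)$: a training set $(X_{1,i},I_{1,i})$, $i\le m$, and a test set $(X_{2,i},I_{2,i})$, $i\le n$. The test set contains $n_0$ controls ($I=0$) and $n_1$ cases ($I=1$).

For $y=0,1$ put $\pi_y=\mathbb P(I=y)$. Let $X^{(0)},X^{(1)}$ be independent, with $X^{(y)}$ distributed as $X$ given $I=y$. Let $F_y$ be the distribution function of $T^{(y)}=\beta_0^\top X^{(y)}$, and put

$$V=X^{(1)}-X^{(0)},\qquad D=\beta_0^\top V,\qquad H(t)=\mathbf 1_{\{t>0\}}+\tfrac12\mathbf 1_{\{t=0\}} .$$

The target is $A=\mathbb EH(D)$. The empirical AUC of a vector $\beta$ is

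$$\hat A(\beta)=\frac1{n_0n_1}\sum_{i:I_{2,i}=0}\ \sum_{j:I_{2,j}=1}H\big(\beta^\top(X_{2,j}-X_{2,i})\big).$$

The asymptotic variance of the infeasible statistic $\sqrt n\,\hat A(\beta_0)$ is

$$\sigma_A^2=\frac{\operatorname{Var}F_1(T^{(0)})}{\pi_0}+\frac{\operatorname{Var}F_0(T^{(1)})}{\pi_1}.$$

Arrange the summands of $\hat A(\beta)$ in an $n_0\times n_1$ array, and let $\hat v_0$ and $\hat v_1$ be the sample variances of its row means and column means. The variance estimator of DeLong et al. [6] is $S^2(\beta)=n\hat v_0/n_0+n\hat v_1/n_1$.

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. With $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$, put

$$\|f\|_{H^s}^2=\frac1{2\pi}\int\langle\omega\rangle^{2s}|\hat f(\omega)|^2\,d\omega .$$

## 3 Theoretical results

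Fix $s\ge0$ and $B\ge1$. The dimension $p$ may depend on $n$.

**Model.** We have $n/B\le m\le Bn$, and the law of $(X,I)$ belongs to the class $\mathcal P(p,s,B)$ of logistic regression models with the following two properties.

1. The matrix $\mathbb EXX^\top$ is nonsingular, and $\mathbb E\exp\{(u^\top X)^2/B^2\}\le2$ whenever $\mathbb E(u^\top X)^2=1$.
2. We have $\mathbb ET^2\le B^2$, and $T$ has a density $f$ with $\|f\|_{H^s}\le B$.

Asymptotic statements under the Model are uniform, that is, they hold along every sequence of laws from $\mathcal P(p,s,B)$.

In contrast to [9], the design need not have a density and may contain an intercept and binary risk factors. The condition on $f$ holds, for instance, if $T$ is the sum of two independent terms, one of which has a density of $H^s$-norm at most $B$. On the other hand, sub-Gaussian tails and $f\in L^2$ are not assumed in [9].

Fix $\epsilon\in(0,1/2]$ with $p\le n^{1-\epsilon}$, and put

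$$d=\max\{p,\sqrt n\},\qquad K=\lceil6/\epsilon\rceil,\qquad L=\lceil\log^3n\rceil,\qquad\nu=\lfloor m/(3LK^K)\rfloor .$$

The estimator is built in three steps.

*Step 1: a pilot fit.* Let $\hat\beta$ be the maximum-likelihood estimator from the first $\lfloor m/3\rfloor$ training observations. Let $\hat J$ be the average of $\Lambda'(\hat\beta^\top X_{1,i})X_{1,i}X_{1,i}^\top$ over the next $\lfloor m/3\rfloor$.

*Step 2: independent corrections.* Divide the remaining training observations into blocks of size $\nu$. A correction of level 0 is the zero vector. A correction of level $j+1$ is formed from $K$ corrections $z_1,\dots,z_K$ of level $j$, computed from disjoint sets of blocks, and one unused block $\mathcal B$. It equals

$$z_1+\hat J^{-1}\frac1\nu\sum_{i\in\mathcal B}X_{1,i}\Big(I_{1,i}-\sum_{k=0}^K\frac{\Lambda^{(k)}(\hat\beta^\top X_{1,i})}{k!}\prod_{l=1}^kz_l^\top X_{1,i}\Big).\tag{1}$$

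This is a Newton step in which powers are replaced by products of independent factors. A correction of level $K$ uses at most $K^K$ blocks. Hence we can compute $L$ of them, $\Delta_1,\dots,\Delta_L$, from disjoint data.

*Step 3: a deconvolved kernel.* Fix an even $C^\infty$-function $\kappa:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put

$$G(t)=\frac12+\frac1{2\pi}\int\kappa(\omega)\frac{\sin\omega t}{\omega}\,d\omega,\qquad U_k(t_1,\dots,t_L)=\binom Lk^{-1}\sum_{l_1<\dots<l_k}t_{l_1}\cdots t_{l_k},$$

with $U_0=1$. For a cut-off frequency $W>0$ define

$$\hat H(v)=\sum_{k=0}^L\frac{G^{(k)}(W\hat\beta^\top v)}{k!}\,U_k\big(Wv^\top\Delta_1,\dots,Wv^\top\Delta_L\big)$$

and

$$\hat A_W=\frac1{n_0n_1}\sum_{i:I_{2,i}=0}\ \sum_{j:I_{2,j}=1}\hat H(X_{2,j}-X_{2,i}).$$

Where one of these statistics is undefined, it may be given any value.

**Theorem 1.** *There is a constant $\gamma=\gamma(B,\epsilon)\in(0,1]$ with the following property. Assume the Model, $p\le n^{1-\epsilon}$ and*

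$$\frac nd\le W^2\le\gamma\,\frac{n\log n}d .\tag{2}$$

*Then*

$$\hat A_W=\hat A(\beta_0)+O(W^{-2s-2})+o_{\mathbb P}(n^{-1/2}).\tag{3}$$

*If moreover $W^{4s+4}/n\to\infty$, then*

$$\sqrt n\cdot\frac{\hat A_W-A}{S(\hat\beta)}\to\mathcal N(0,1)$$

*in distribution, and $S(\hat\beta)/\sigma_A\to1$ in probability.*

Appendix A contains the proof. The largest value of $W$ in (2) does not depend on $s$. Alternatively, one can use $s$ and avoid the constant $\gamma$.

**Corollary 1.** *Assume the Model and $p=o(p_n^*)$. Take $\epsilon=1/(2s+3)$ and $W^2=(n/d)\max\{1,\sqrt{d/p_n^*}\,\log n\}$. Then the coverage probability of*

$$\hat A_W\pm\Phi^{-1}(1-\alpha/2)\cdot\frac{S(\hat\beta)}{\sqrt n}$$

*for $A$ tends to $1-\alpha$, uniformly over $\mathcal P(p,s,B)$.*

Indeed, $d=o(p_n^*)$. So $p\le n^{1-\epsilon}$ and (2) hold for large $n$, and $W^2/n^{1/(2s+2)}\ge\sqrt{p_n^*/d}\to\infty$.

## 4 The optimality of the dimension threshold

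A correction is needed already in the setting simulated in [9].

**Proposition 1.** *Let $X$ be standard normal, $\|\beta_0\|=1$, $m\asymp n$, $p\le n^{1-\epsilon}$ and $p/\sqrt n\to\infty$. Let $\hat\beta_m$ be the maximum-likelihood estimator from the whole training set. Then $\sqrt n(\hat A(\hat\beta_m)-A)\to-\infty$ in probability.*

Hence every interval of length $O_{\mathbb P}(n^{-1/2})$ that contains $\hat A(\hat\beta_m)$ has coverage probability tending to zero. The next result limits all procedures, including those that pool the training and test sets.

**Theorem 2.** *Let $s\ge1$, and let $B$ exceed a constant $B_0(s)$. Assume $n/B\le m\le Bn$ and $\sqrt n\le p\le n^{1-\epsilon}$. For large $n$ there are finite families $(P_u)$ and $(Q_u)$ in $\mathcal P(p,s,B)$ with the following properties.*

*(a) Under $P_u$ the design is standard normal. Under $Q_u$ its density differs from the standard normal one by a factor that tends to 1 uniformly.*

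*(b) The AUC has a constant value $A_P$ on the first family and $A_Q$ on the second, and for a constant $c>0$,*

$$A_P-A_Q\ge c\Big(\frac p{n\log n}\Big)^{s+1}.$$

*(c) The total variation distance between the uniform mixtures of the $P_u^{\otimes(m+n)}$ and of the $Q_u^{\otimes(m+n)}$ tends to zero.*

**Corollary 2.** *Assume the Model with $s\ge1$ and $B>B_0(s)$.*

*(a) An estimator $\tilde A$ with $\sqrt n(\tilde A-A)/\sigma_A\to\mathcal N(0,1)$ uniformly exists if and only if $p=o(p_n^*)$.*

*(b) If $p/p_n^*\to\infty$, then no confidence interval with uniform asymptotic coverage at least $1-\alpha>1/2$ has length $O_{\mathbb P}(n^{-1/2})$ uniformly.*

*(c) If $p\le n^{1-\epsilon}$, then the minimax rate for $A$ is*

$$\varrho_n=\frac1{\sqrt n}+\Big(\frac p{n\log n}\Big)^{s+1}.$$

*That is, $\hat A_W-A=O_{\mathbb P}(\varrho_n)$ for $W^2=\gamma n\log n/d$, while for some $c>0$ and all large $n$, every estimator errs by at least $c\varrho_n$ with probability at least $c$ under some law in $\mathcal P(p,s,B)$.*

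These three results are proved in Appendix B.

## 5 Discussion and outlook

For $s\ge1$, the dimensions in which the central limit theorem of [9] can be retained are exactly $p=o(p_n^*)$. The designs in Theorem 2 have densities bounded by twice the normal density, so they also satisfy the design assumptions of [9]. They show that results for Gaussian designs in proportional dimension do not carry over to the AUC under nearly Gaussian designs.

For $0\le s<1$ we have not determined the threshold. Corollary 1 applies for $p=o(p_n^*)$, but the inclusion $\mathcal P(p,1,B)\subseteq\mathcal P(p,s,B)$ shows only that $p=o(n^{3/4}\log n)$ is necessary. All proofs use that the logistic model is correct.

The results are asymptotic, and we report no simulations. Step 2 was chosen for its short analysis and needs far too many blocks for samples of realistic size. The proof of Theorem 1 uses only the conclusion of Lemma 3 below, so any more economical construction with that property can replace it.

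## A Proofs for Section 3

All estimators of $A$ and $\sigma_A$ above are invariant under invertible linear maps of the design. So we assume $\mathbb EXX^\top=\mathrm{Id}$. Then $\|\beta_0\|\le B$ and $\mathbb E|u^\top X|^k\le C_k\|u\|^k$ for every $k$. Throughout, $n$ is large. The positive constants $c,C$ depend only on $B,\epsilon,s,\kappa$, and those in Lemmas 2 and 3 only on $B,\epsilon$.

Since $\mathbb P(|T|\le2B)\ge3/4$, we have $\pi_0,\pi_1\ge c$. Thus the law of $X^{(y)}$ is at most $C$ times that of $X$. The densities of $T^{(0)}$ and $T^{(1)}$ are $f_0=(1-\Lambda)f/\pi_0$ and $f_1=\Lambda f/\pi_1$. All derivatives of $\Lambda$ are bounded, so $\|f_y\|_{H^s}\le C$. For $\psi(t)=1/(1+W|t|)$, the Cauchy–Schwarz inequality gives

$$\sup_t\mathbb E\,\psi(T^{(y)}-t)\le CW^{-1/2}.\tag{4}$$

We condition on the test labels and assume $|n_y/n-\pi_y|\le n^{-1/3}$, which holds with probability tending to one. Let $g(x,x')$ be a kernel that may depend on the training set, and let $\bar g$ be its average over the control–case pairs of the test set. Expanding the square yields

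$$\mathbb E\bar g^2\le e_\emptyset+\frac{e_0}{n_0}+\frac{e_1}{n_1}+\frac{e_{01}}{n_0n_1}.\tag{5}$$

Here $e_\emptyset,e_0,e_1,e_{01}$ are the expected products of the values of $g$ at two pairs that share no point, only the control, only the case, or both points. They are nonnegative, being means of squared conditional expectations.

Four lemmas precede the proof of the theorem. The first is a version of the symmetrization behind the excess-risk formula for ranking in [4], and the second is standard.

**Lemma 1.** *If $g$ is bounded and $g(x',x)=-g(x,x')$, then*

$$\mathbb Eg(X^{(0)},X^{(1)})=\mathbb E\big[g(X^{(0)},X^{(1)})\tanh(D/2)\big].$$

**Proof of Lemma 1.** Put $t=\beta_0^\top x$ and $t'=\beta_0^\top x'$. With respect to two independent copies of $X$, the pair $(X^{(0)},X^{(1)})$ has density $\Lambda(-t)\Lambda(t')/(\pi_0\pi_1)$. The function

$$\Lambda(-t)\Lambda(t')\Big(1-\tanh\frac{t'-t}2\Big)=\frac{2\Lambda(t)\Lambda(t')}{e^t+e^{t'}}$$

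is symmetric, so its product with $g$ has integral zero. □

Put $J(\beta)=\mathbb E[\Lambda'(\beta^\top X)XX^\top]$, $\delta=\beta_0-\hat\beta$ and $\rho=\sqrt{d\log n/n}\le n^{-\epsilon/3}$.

**Lemma 2.** *With probability tending to one, $\hat\beta$ exists and is unique, and*

$$\|\delta\|\le\rho,\qquad\|\hat J-J(\hat\beta)\|\le\rho,\qquad\|\hat J^{-1}\|\le C .$$

**Proof of Lemma 2.** By the Paley–Zygmund and Markov inequalities there are constants $c_1,C_1$ such that, for every unit vector $u$, the set

$$\{x:|\beta_0^\top x|\le C_1,\ 1/2\le|u^\top x|\le C_1\}$$

has probability at least $2c_1$. In particular $J(\beta_0)\succeq c\,\mathrm{Id}$. These sets form a class of VC dimension $O(p)$, so their empirical frequencies differ from their probabilities by $O_{\mathbb P}(\sqrt{p/n})$ uniformly [15, Section 8.3].

Let $\ell$ be the averaged negative log-likelihood. If all these frequencies exceed $c_1$, then $\ell$ is strictly convex and

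$$\partial_t^2\ell(\beta_0+tu)\ge c_2:=c_1\Lambda'(2C_1)/4,\qquad0\le t\le1,\ \|u\|=1 .$$

Hence $\partial_t\ell(\beta_0+tu)\ge c_2\min\{t,1\}-\|\nabla\ell(\beta_0)\|$ for $t\ge0$. As $\mathbb E\|\nabla\ell(\beta_0)\|^2\le Cp/n$, the minimizer exists with probability tending to one, and $\|\delta\|=O_{\mathbb P}(\sqrt{p/n})$.

Given $\hat\beta$, each $u^\top\hat Ju$ is an average of independent, uniformly sub-exponential variables. Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points gives $\|\hat J-J(\hat\beta)\|=O_{\mathbb P}(\sqrt{p/n})$. Finally, $\|J(\hat\beta)-J(\beta_0)\|\le C\|\delta\|$ by Hölder's inequality. □

From now on we also condition on the data of Step 1 and assume the conclusions of Lemma 2.

**Lemma 3.** *The vectors $\Delta_1,\dots,\Delta_L$ are i.i.d. and independent of the test set. Their mean $\mu$ satisfies $\|\mu-\delta\|\le n^{-2}$, and $\|\operatorname{Cov}\Delta_1\|\le CL/n$.*

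**Proof of Lemma 3.** The first assertion holds by construction. Let $\mu_j$ be the mean of a correction of level $j$. By the independence of the factors in (1), $\mu_{j+1}=\Psi(\mu_j)$, where

$$\Psi(z)=z+\hat J^{-1}\mathbb E\Big[X\Big(\Lambda(\beta_0^\top X)-\sum_{k=0}^K\frac{\Lambda^{(k)}(\hat\beta^\top X)}{k!}(z^\top X)^k\Big)\Big].$$

Taylor's theorem and Hölder's inequality give $\|\Psi(\delta)-\delta\|\le C\rho^{K+1}$. The Jacobian of $\Psi$ is

$$\hat J^{-1}\Big(\hat J-J(\hat\beta)-\sum_{k=2}^K\mathbb E\Big[\frac{\Lambda^{(k)}(\hat\beta^\top X)}{(k-1)!}(z^\top X)^{k-1}XX^\top\Big]\Big),$$

and its norm is at most $C\rho$ for $\|z\|\le2\rho$. Starting from $\mu_0=0$, induction gives $\|\mu_j\|\le2\rho$ and $\|\mu_j-\delta\|\le C\rho^{j+1}$ for $j\le K$. For $j=K$ this is at most $n^{-2}$.

We show by induction that the covariance matrix at level $j\le K$ has norm at most $C_j/\nu$. This is trivial for $j=0$. If it holds at level $j$, then $\mathbb E\|z_l\|^2\le4\rho^2+C_jp/\nu\le1$. Let $Y$ be the inner product of (1) with a unit vector. Hölder's inequality gives

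$$\mathbb E\operatorname{Var}(Y\mid z_1,\dots,z_K)\le\frac C\nu\sum_{k=0}^K\mathbb E\prod_{l\le k}\|z_l\|^2\le\frac C\nu .$$

The conditional mean of $Y$ is a constant plus $\sum_{k=1}^K\Gamma_k(z_1,\dots,z_k)$, where $\Gamma_k$ is multilinear and $|\Gamma_k|\le C\prod_{l\le k}\|z_l\|$. By the Efron–Stein inequality,

$$\operatorname{Var}\Gamma_k\le\sum_{l\le k}\frac{CC_j}\nu\,\mathbb E\prod_{l'\le k,\,l'\ne l}\|z_{l'}\|^2\le\frac{CC_j}\nu .$$

This completes the induction, and $1/\nu\le CL/n$. □

Let $A_W^\circ$ be the average of $G(W\beta_0^\top(X_{2,j}-X_{2,i}))$ over the control–case pairs.

**Lemma 4.** *We have $A_W^\circ=\hat A(\beta_0)+O(W^{-2s-2})+o_{\mathbb P}(n^{-1/2})$.*

**Proof of Lemma 4.** The function $G'$ is an even Schwartz function with Fourier transform $\kappa$. Its integral is 1 and its higher moments vanish. So $q=G-H$ is odd and decays faster than every power, and integration by parts gives $\int t^jq(t)\,dt=0$ for all $j\ge0$.

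By (4), $\mathbb Eq(WD)^2\le CW^{-1/2}\to0$. Applying (5) to the centered kernel gives

$$A_W^\circ-\hat A(\beta_0)=\mathbb Eq(WD)+o_{\mathbb P}(n^{-1/2}).$$

The characteristic function $\hat f_1\overline{\hat f_0}$ of $D$ is integrable. Lemma 1 and Fourier inversion therefore yield

$$\mathbb Eq(WD)=\frac1{2\pi}\int\Theta(\omega)\hat f_1(\omega)\overline{\hat f_0(\omega)}\,d\omega,\qquad\Theta(\omega)=\int q(Wt)\tanh(t/2)\cos(\omega t)\,dt .$$

From $|\tanh(t/2)|\le|t|$ we get $|\Theta|\le CW^{-2}$. Now fix an integer $k\ge2s$. The derivative of order $k+1$ of $\tanh(t/2)\cos(\omega t)$ is bounded by $C(\langle\omega\rangle^k+|t|\langle\omega\rangle^{k+1})$. The Taylor polynomial of degree $k$ at zero contributes nothing to $\Theta$, so

$$|\Theta(\omega)|\le CW^{-k-2}\langle\omega\rangle^k+CW^{-k-3}\langle\omega\rangle^{k+1}.$$

Use this bound for $\langle\omega\rangle\le W$ and the first one otherwise. Then $|\Theta(\omega)|\le CW^{-2s-2}\langle\omega\rangle^{2s}$ for all $\omega$, and

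$$|\mathbb Eq(WD)|\le CW^{-2s-2}\|f_0\|_{H^s}\|f_1\|_{H^s}.\qquad\square$$

**Proof of Theorem 1.** By Lemma 4, (3) follows once we show that $\hat A_W-A_W^\circ=o_{\mathbb P}(n^{-1/2})$.

For $k\ge1$ we have $G^{(k)}(t)=(2\pi)^{-1}\int\kappa(\omega)(i\omega)^{k-1}e^{i\omega t}d\omega$. Estimating this directly and after two integrations by parts gives

$$|G^{(k)}(t)|\le1,\qquad|G^{(k)}(t)|\le\frac{Ck^2}{1+t^2},\tag{6}$$

with $C$ independent of $k$.

*An orthogonal expansion.* Put $\xi_l=\Delta_l-\mu$ and

$$Z_k(v)=\frac1{k!}U_k(Wv^\top\xi_1,\dots,Wv^\top\xi_L),\qquad M=\frac{eW^2}L\operatorname{Cov}\Delta_1 .$$

Lemma 3 gives $\|M\|\le CW^2/n$. Products over different sets of the $\xi_l$ are orthogonal, so

$$\mathbb E\,Z_k(v)Z_{k'}(v')=\mathbf 1_{\{k=k'\}}\lambda_k(v^\top Mv')^k,\qquad\lambda_k=\frac{(L/e)^k}{k!^2\binom Lk}\le\frac1{k!}.\tag{7}$$

The last inequality follows from $L(L-1)\cdots(L-k+1)\ge(L!)^{k/L}\ge(L/e)^k$.

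Let $\mathcal T_v$ be the Taylor polynomial of degree $L$ of $t\mapsto G(W\hat\beta^\top v+t)$ at zero. The identity $U_j(t_1+t,\dots,t_L+t)=\sum_{k\le j}\binom jkt^{j-k}U_k(t_1,\dots,t_L)$ shows that

$$\hat H(v)=\sum_{k=0}^L\mathcal T_v^{(k)}(Wv^\top\mu)Z_k(v).$$

We compare this with

$$H^*(v)=\sum_{k=0}^LG^{(k)}(W\beta_0^\top v)Z_k(v).$$

Call $x$ *regular* if $\|x\|^2\le C_2d$ and $|\mu^\top x|\le2\rho\log n$. For a suitable $C_2=C_2(B)$, a union bound over a $1/2$-net of the sphere gives $\mathbb P(\|X\|^2>C_2d)\le e^{-d}$. The second condition fails with probability at most $2\exp(-\log^2n/B^2)$. So all test points are regular with probability tending to one.

If $v,v'$ are differences of regular points, then $|v^\top Mv'|\le C_3W^2d/n$ with $C_3=C_3(B,\epsilon)$. Choose $\gamma=\min\{1,\epsilon/(8C_3)\}$. Then (2) gives

$$|v^\top Mv'|\le\tau:=\frac\epsilon8\log n,\qquad|Wv^\top\mu|\le\zeta:=4\log^2n,\qquad\frac{e^{2\tau}}W\le n^{-\epsilon/4}.\tag{8}$$

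For such $v$, Taylor's theorem, (6), Lemma 3 and the inequality $\zeta^j/j!\le2^{-j}e^{2\zeta}$ give

$$\big|\mathcal T_v^{(k)}(Wv^\top\mu)-G^{(k)}(W\beta_0^\top v)\big|\le2^{k-L}e^{2\zeta}+W\|v\|n^{-2}.$$

By (7), and since $L\ge\log^3n$,

$$\mathbb E\big(\hat H(v)-H^*(v)\big)^2\le2\cdot4^{-L}e^{4\zeta+4\tau}+Ce^\tau n^{-3}\log n=o(n^{-2})$$

uniformly in these $v$. So we may replace $\hat H$ by $H^*$.

*The effect of the training set.* The term $k=0$ of $H^*$ produces $A_W^\circ$. Let $g_k(x,x')=G^{(k)}(W\beta_0^\top(x'-x))$ if $x$ and $x'$ are regular, and $g_k(x,x')=0$ otherwise. It remains to prove that $\mathbb E\bar g^2=o(1/n)$ for

$$g(x,x')=\sum_{k=1}^Lg_k(x,x')Z_k(x'-x).$$

By (7), each of the four quantities in (5) has the form

$$\sum_{k=1}^L\lambda_k\,\mathbb E\big[g_kg_k'\,(V^\top MV')^k\big],\tag{9}$$

where primes refer to the second pair.

If the pairs coincide, (6) and (8) give $e_{01}\le e^\tau=o(n)$.

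If they share exactly one point, they are independent given that point. By (4) and (6), the conditional mean of $|g_k|$ is at most $Ck^2W^{-1/2}$. Since $k^4\le C2^k$,

$$e_0+e_1\le\frac CW\sum_{k\ge1}\frac{k^4\tau^k}{k!}\le\frac{Ce^{2\tau}}W\to0 .$$

Suppose finally that the pairs are independent. We have $G^{(k)}(-t)=(-1)^{k+1}G^{(k)}(t)$ for $k\ge1$. So every integrand in (9) changes its sign when the two points of one pair are exchanged. Applying Lemma 1 to each pair, we may replace $g_k$ by $h_k=g_k\tanh(D/2)$, and likewise $g_k'$ by $h_k'$. By (6),

$$|h_k|\le Ck^2W^{-1}\psi(D).$$

As $\|\mathbb EVV^\top\|\le C$, the term $k=1$ is at most

$$\|M\|\cdot\|\mathbb Eh_1V\|^2\le\frac{CW^2}n\,\mathbb Eh_1^2\le\frac C{nW^{1/2}} .$$

For $k\ge2$ put $\Sigma_k=\mathbb E[|h_k|VV^\top]$. Use $(u^\top V)^2\le2(u^\top X^{(0)})^2+2(u^\top X^{(1)})^2$, and in each of the two terms apply (4) to the other point. This gives $\|\Sigma_k\|\le Ck^2W^{-3/2}$. By (8), the $k$-th term of (9) is therefore at most

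$$\frac{\tau^{k-2}}{k!}\mathbb E\big[|h_kh_k'|(V^\top MV')^2\big]=\frac{\tau^{k-2}}{k!}\operatorname{tr}(\Sigma_kM\Sigma_kM)\le\frac{Ck^4\tau^{k-2}}{k!}\cdot\frac{pW}{n^2}.$$

Summing over $k$ and using $pW^2\le n\log n$, we obtain

$$e_\emptyset\le\frac Cn\Big(W^{-1/2}+\frac{e^{2\tau}\log n}W\Big)=o(1/n).$$

Together with (5), this proves (3).

*Studentization.* Split $[-2B,2B]$ into three consecutive intervals, each containing $T$ with probability at least $1/4$. Each has probability at least $c$ under both $F_0$ and $F_1$. So the values of $F_1$ on the two outer intervals differ by at least $c$, and $c\le\sigma_A^2\le C$.

By (5), $\hat A(\beta_0)-A$ differs by $O_{\mathbb P}(1/n)$ from its projection

$$\frac1{n_0}\sum_{i:I_{2,i}=0}\big(1-F_1(\beta_0^\top X_{2,i})-A\big)+\frac1{n_1}\sum_{j:I_{2,j}=1}\big(F_0(\beta_0^\top X_{2,j})-A\big).$$

The summands are independent, centered and bounded. Lindeberg's theorem gives $\sqrt n(\hat A(\beta_0)-A)/\sigma_A\to\mathcal N(0,1)$.

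By the Dvoretzky–Kiefer–Wolfowitz inequality, the row and column means defining $S^2(\beta_0)$ are uniformly within $o_{\mathbb P}(1)$ of $1-F_1(\beta_0^\top X_{2,i})$ and $F_0(\beta_0^\top X_{2,j})$. Thus $S^2(\beta_0)-\sigma_A^2\to0$ in probability. Moreover, $|S^2(\hat\beta)-S^2(\beta_0)|$ is at most $C$ times the average of $|H(\hat\beta^\top v)-H(\beta_0^\top v)|$ over the test pairs. The density of $D$ is bounded by $\|f_0\|_{L^2}\|f_1\|_{L^2}\le C$, so the mean of this average is at most

$$\mathbb P(|D|\le\sqrt\rho)+\mathbb P(|\delta^\top V|\ge\sqrt\rho)\le C\sqrt\rho\to0 .$$

The remaining assertions follow from (3) and Slutsky's theorem. □

## B Proofs for Section 4

We first deduce Corollary 2 from the two theorems.

**Proof of Corollary 2.** Theorem 2 can be applied in a dimension $p'\le p$, by appending independent standard normal covariates with coefficient zero.

(a) Sufficiency follows from Theorem 1 with the choices of Corollary 1. Conversely, suppose that $p\ge\eta p_n^*$ along a subsequence, for some $\eta>0$. With $p'=\lfloor\eta p_n^*\rfloor$ we get $\sqrt n(A_P-A_Q)\ge c$. If $\tilde A$ had the stated property, the probability of $\{\tilde A\le A_Q\}$ would tend to $1/2$ under the mixture of the $Q_u$. Under the mixture of the $P_u$ its upper limit would be less than $1/2$, since $\sigma_A\le C$. This contradicts Theorem 2(c).

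(b) Take $p'=\min\{p,\lfloor p_n^*\log n\rfloor\}$, so that $\sqrt n(A_P-A_Q)\to\infty$. Under the mixture of the $P_u$, the interval contains both $A_P$ and $A_Q$ with probability at least $1-2\alpha-o(1)$.

(c) The upper bound follows from (3). For $p\ge\sqrt n$, Theorem 2 shows that every estimator errs by at least $(A_P-A_Q)/2$ with probability at least $1/2-o(1)$ under one of the mixtures. For $p<\sqrt n$ the second term of $\varrho_n$ is the smaller one.

To obtain the first term, take a standard normal design and $\beta_0=(t,0,\dots,0)^\top$ with $t=1$ or $t=1+n^{-1/2}$. The two laws of the sample have bounded Kullback–Leibler divergence. By (10) below, $A=\frac12+2\int\Phi(x/t)\Phi(-x/t)\Lambda'(x)\,dx$, which has a positive derivative in $t$. Le Cam's two-point argument finishes the proof. □

We now construct the families. Put $N=m+n$ and

$$r^2=\frac{c_*p}N,\qquad\omega^2=\frac{64\log N}{r^2},\qquad a=\omega^{-s},$$

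where $c_*$ is a small absolute constant. Then $r\sqrt{\log N}\to0$, $\omega\to\infty$ and $a\to0$. Let $\mathcal U$ be the set of the $2^{p-1}$ unit vectors

$$\big(\sqrt{1-r^2},\ \pm r/\sqrt{p-1},\ \dots,\ \pm r/\sqrt{p-1}\big)^\top .$$

For a unit vector $u$, let $P_u$ and $Q_u$ be logistic regression models with $\beta_0=u$. Under $P_u$ the design is standard normal. Under $Q_u$ it has density $1+a\sin(\omega u^\top x)$ with respect to the standard normal law.

**Lemma 5.** *Let $u$ be uniform on $\mathcal U$. Given $u$, draw at most $N$ independent observations, some prescribed ones from $P_u$ and the others from $Q_u$. If $c_*$ is small enough, every possibly randomized estimator $\hat u$ satisfies*

$$\mathbb P(\|\hat u-u\|\le r/2)\le e^{-(p-1)/32}.$$

**Proof of Lemma 5.** Let $u_0=(1,0,\dots,0)^\top$, so that $\|u-u_0\|\le\sqrt2\,r$. With respect to the product of the standard normal law and counting measure, each observation $(x,y)$ has density

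$$\big(1+a'\sin(\omega t)\big)\Lambda\big((2y-1)t\big),\qquad t=u^\top x,\quad a'\in\{0,a\}.$$

Since $s\ge1$, we have $a\omega\le1$, and the logarithm of this density is 3-Lipschitz in $t$. The $\chi^2$-divergence from the corresponding law with parameter $u_0$ is therefore at most $2\,\mathbb E(e^{3\sqrt2\,r|Z|}-1)^2\le C_4r^2$, where $Z\sim\mathcal N(0,1)$ and $C_4$ is absolute. So the likelihood ratio of the whole sample has second moment at most $e^{C_4c_*p}$.

Two points of $\mathcal U$ in a ball of radius $r/2$ differ in at most $(p-1)/4$ signs. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-(p-1)/8}$ of $\mathcal U$. This bounds the probability in question when the data are generated with $u_0$, independently of $u$. By the Cauchy–Schwarz inequality, the actual probability is at most $\exp\{C_4c_*p/2-(p-1)/16\}$. □

**Proof of Theorem 2.** We use the families indexed by $u\in\mathcal U$. Part (a) holds by construction. Even functions of $X$ have the same mean under $Q_u$ as under $P_u$, so the moment conditions of the Model hold for $B\ge2$. The Fourier transform of $\varphi(t)\sin\omega t$ consists of two Gaussian functions centered at $\pm\omega$. Hence $\|a\varphi\sin(\omega\,\cdot)\|_{H^s}\le C(s)a\omega^s=C(s)$, and both families lie in $\mathcal P(p,s,B)$ for $B>B_0(s)$.

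(b) Let $F$ be the distribution function of $T$, and $T'$ an independent copy of $T$. Symmetrization gives

$$A=\frac12+\frac{\mathbb E|\Lambda(T)-\Lambda(T')|}{4\pi_0\pi_1}=\frac12+\frac1{2\pi_0\pi_1}\int F(1-F)\Lambda' .\tag{10}$$

Under $P_u$ we have $F=\Phi$ and $\pi_1=1/2$. Under $Q_u$ we have $F=\Phi+aR$, where two integrations by parts give

$$R(t)=\int_{-\infty}^t\varphi(x)\sin(\omega x)\,dx=-\frac{\varphi(t)\cos\omega t}\omega+O(\omega^{-2})$$

uniformly in $t$. Thus

$$\int F(1-F)\Lambda'=\int\Phi(1-\Phi)\Lambda'+a\int R(1-2\Phi)\Lambda'-a^2\int R^2\Lambda' .$$

By Fubini's theorem, the middle integral is the integral of $\sin(\omega x)$ against the Schwartz function $\varphi(x)\int_x^\infty(1-2\Phi)\Lambda'$. It therefore decays faster than every power of $1/\omega$. The same holds for $\pi_1-\frac12=a\int\varphi(x)\Lambda(x)\sin(\omega x)\,dx$. The Riemann–Lebesgue lemma now yields

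$$A_P-A_Q=(1+o(1))\,\omega^{-2s-2}\int\varphi^2\Lambda' ,$$

and $\omega^{-2}\ge cp/(n\log n)$.

(c) Let $\mathbb M_j$ be the uniform mixture over $u$ in which the first $j$ observations have law $Q_u$ and the other $N-j$ have law $P_u$. The observations other than the $j$-th have the same joint law with $u$ under $\mathbb M_{j-1}$ and $\mathbb M_j$. Let $\Pi$ be the posterior law of $u$ given these observations, and let $\tilde X$ be an independent standard normal vector. With $k_y(t)=\sin(\omega t)\Lambda((2y-1)t)$,

$$\|\mathbb M_j-\mathbb M_{j-1}\|_{L^1}=a\sum_{y=0}^1\mathbb E\Big|\int k_y(u^\top\tilde X)\,\Pi(du)\Big|\le\sum_{y=0}^1\Big(\mathbb E\,k_y(u^\top\tilde X)k_y(u'^\top\tilde X)\Big)^{1/2},\tag{11}$$

where $u,u'$ are conditionally independent draws from $\Pi$.

We may regard $u$ as the true parameter and $u'$ as a randomized estimator. By Lemma 5, $r/2<\|u-u'\|\le2r$ outside an event of probability at most $e^{-(p-1)/32}$. For such $u,u'$, the number $\theta^2=1-(u^\top u')^2$ lies in $[r^2/8,4r^2]$. Given also $u^\top\tilde X$, the variable $u'^\top\tilde X$ has the form $t+\theta Z$ with $t$ fixed and $Z\sim\mathcal N(0,1)$.

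The function $\Lambda$ is analytic and bounded by 1 in modulus on the strip $|\operatorname{Im}z|\le\pi/2$, and $\omega\theta^2\le32r\sqrt{\log N}\to0$. Shifting the contour of integration gives

$$\big|\mathbb E\,e^{i\omega(t+\theta Z)}\Lambda(\pm(t+\theta Z))\big|=e^{-\omega^2\theta^2/2}\big|\mathbb E\,\Lambda(\pm(t+\theta Z+i\omega\theta^2))\big|\le N^{-4}.$$

Since $|k_y|\le1$, each expectation on the right of (11) is at most $N^{-4}+e^{-(p-1)/32}$. Summing over $j$ and using $p\ge\sqrt n$, we get

$$\|\mathbb M_N-\mathbb M_0\|_{L^1}\le2N\big(N^{-4}+e^{-(p-1)/32}\big)^{1/2}\to0 .\qquad\square$$

**Proof of Proposition 1.** By the proof of Lemma 2, $\hat\beta_m$ exists, is unique and is nonzero with probability tending to one. Put $\hat u=\hat\beta_m/\|\hat\beta_m\|$ in that case and $\hat u=0$ otherwise. By rotation equivariance, the law of $\|\hat u-\beta_0\|$ is the same for all unit vectors $\beta_0$. So Lemma 5 shows that the angle $\vartheta$ between $\hat\beta_m$ and $\beta_0$ exceeds $r/2$ with probability tending to one.

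Condition on such a training set. Write $\hat u=\beta_0\cos\vartheta+w\sin\vartheta$ with a unit vector $w\perp\beta_0$, and put $t=\sin\min\{\vartheta,\pi/2\}\ge cr$. Lemma 1 gives

$$A-\mathbb EH(\hat u^\top V)=\mathbb E\big[|\tanh(D/2)|\,\mathbf 1_{\{D\cdot\hat u^\top V<0\}}\big].$$

The variable $w^\top V\sim\mathcal N(0,2)$ is independent of $(T^{(0)},T^{(1)})$, and $f_0,f_1\ge c$ on $[-2,2]$. Hence the event

$$\{|T^{(0)}|\le1,\ t/2<D<t,\ w^\top V<-1\}$$

has probability at least $ct$. On this event $\hat u^\top V<0$ and $\tanh(D/2)\ge ct$. Therefore $A-\mathbb EH(\hat u^\top V)\ge ct^2\ge cp/n$. By (5), $\hat A(\hat\beta_m)-\mathbb EH(\hat u^\top V)=O_{\mathbb P}(n^{-1/2})$, and the assertion follows from $p/\sqrt n\to\infty$. □
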